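# Planning in Markov Decision Processes with Fewer Trajectories than the Search Tree Has Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many trajectories are needed to identify a near-optimal first action in a Markov Decision Process with horizon $H$, $K$ actions and at most $B$ successors per action. The gap-dependent bound of Jonsson et al. for MDP-GapE grows like $(BK)^{H-1}$, the number of leaves below a first action. We give an algorithm, MDP-Sign, that has the same dependence on the gaps and replaces the base $BK$ by $\mathcal O(B\max\{\sqrt K,\,K/\log B\})$. We also prove that this base is optimal up to an absolute constant. For small gaps, the two results determine the worst-case sample complexity at every confidence level $\delta\le 1/50$, up to a factor $e^{\mathcal O(H)}$ and logarithmic terms.

## 1 Introduction

An agent acting in a Markov Decision Process (MDP) can use a simulator to prepare its next move. In *Monte-Carlo planning*, it draws samples in order to recommend a good action in its current state $s_1$. Many simulators are only *forward models*: they produce trajectories that start in $s_1$, and cannot be restarted from an intermediate state. Most Monte-Carlo Tree Search algorithms are designed for this kind of access.

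We work in the *fixed-confidence* setting, where the recommendation must be $\epsilon$-optimal with probability at least $1-\delta$. With $K$ actions and $B$ successors per action, each first action leads to a tree with $(BK)^{H-1}$ leaves. Any leaf may matter, and the agent cannot choose which successor it sees. One might therefore expect the worst-case cost to be proportional to the number of leaves. We show that it can be exponentially smaller.

**Related work.** The closest work is that of Jonsson et al. [1], whose protocol we adopt. Write $\bar\Delta_a$ for the effective gap of the first action $a$, defined in Section 2. For gaps at most one, their main sample complexity bound [1, Corollary 1] states that MDP-GapE stops with probability $1-\delta$ after
$$\mathcal O\Big(\sum_a \frac{(BK)^{H-1}}{\bar\Delta_a^2}\big[\log(1/\delta)+BH\log(BK)\big]\Big) \tag{1}$$
episodes. The recent OT-GapE algorithm [9] has similar horizon and branching factors.

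Instance-dependent bounds have since been proved for policy identification in tabular MDPs [5, 6, 7] and in tree MDPs [8]. The older random trajectory method [4] evaluates all policies at once by importance sampling. As far as we know, none of these guarantees falls below the number of leaves in the worst case. Sparse Sampling [2] and TrailBlazer [3] restart the simulator from intermediate states. That access model is stronger, and our lower bound does not apply to it.

**Contributions.** Let $L=\log(1/\delta)$ and define
$$K_B=\max\Big\{\sqrt K,\ \frac{K}{\log(eB)}\Big\},\qquad \Psi=\min_{0\le j<H}K^j\,(B^j+L)\,(BK_B)^{H-1-j}.$$
We prove that $\Psi\sum_a\bar\Delta_a^{-2}$ episodes are sufficient (Theorem 1) and, in the worst case, necessary (Theorem 2). Both statements hold up to $e^{\mathcal O(H)}$ and logarithmic factors. Table 1 gives the details.

*Table 1: Number of episodes divided by $\sum_a\bar\Delta_a^{-2}$. Leading constants and logarithms of the gaps are omitted, and $c,C>0$ are absolute constants.*

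| Result | Bound | Remarks |
|---|---|---|
| MDP-GapE [1] | $(BK)^{H-1}[BH\log(BK)+L]$ | |
| MDP-Sign | $K^{H-1}[B^{H-1}\log K+L]$ | $j=H-1$, the method of [4] |
| MDP-Sign | $(CBK_B)^{H-1}[\log K+L]$ | $j=0$ |
| MDP-Sign | $C^H\,\Psi\log K$ | best $j$ |
| Lower bound | $c^H\,\Psi/\log^6(BK)$ | undiscounted, small gaps |

The gain comes from the random transitions. A $Q$-value is an average over $B$ successors, so the estimate at each successor needs a small bias but may have a variance $B$ times the target. We spend this variance on *signed weights*. They let an ordinary sampling procedure reproduce, in expectation, a quantum search among the $K$ actions. No quantum computation is used.

Several ingredients are borrowed.

- The search interleaves amplitude amplification [11] with verification, following Høyer, Mosca and de Wolf [10]. Simulation by signed weights is a standard device [12].
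- Trading variance for bias before averaging is familiar from the estimation of non-smooth functionals [13] and of unseen species [14]. The form of $K_B$ mirrors the trade-off between degree and weight for polynomials approximating OR [15].
- The lower bound uses a variant of Špalek's dual polynomial [16], the coupling of interactive systems of Lanzenberger and Maurer [17], and moment matching as in [13].

Our contribution is the estimator of a maximum built from these tools, its recursive use along trajectories, and the matching recursive lower bound.

## 2 Learning Framework and Notation

We consider a horizon $H\ge1$ and a discount factor $\gamma\in(0,1]$. Each state has $K\ge2$ actions. Playing $a$ in $s$ at step $h$ produces a fresh random reward in $[0,1]$ with mean $r_h(s,a)$, and a successor drawn from $p_h(\cdot|s,a)$. This distribution is unknown, and its support has at most $B\ge2$ points.

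We identify a state with the path that leads to it, as in the tree implementation of MDP-GapE. This does not change the optimal values. A *pair* means a state-action pair. With $V_{H+1}=0$,
$$Q_h(s,a)=r_h(s,a)+\gamma\sum_{s'}p_h(s'|s,a)V_{h+1}(s'),\qquad V_h(s)=\max_aQ_h(s,a).$$
These values lie in $[0,R_h]$, where $R_h=\sum_{i=0}^{H-h}\gamma^i$.

**$(\epsilon,\delta)$-correct planning.** A planner, possibly randomized, generates episodes of $H$ steps from $s_1$. It stops after $\tau$ episodes, that is, after $H\tau$ simulator calls, and outputs an action $\hat a$. It is $(\epsilon,\delta)$-correct if, in every such MDP,
$$\mathbb P\big(Q_1(s_1,\hat a)\ge V_1(s_1)-\epsilon\big)\ge1-\delta .$$
We write $n^\tau(a)$ for the number of episodes that start with action $a$.

**Gaps.** Fix an optimal first action $a^\star$ and let
$$\Delta_a=V_1(s_1)-Q_1(s_1,a),\qquad \Delta=\min_{a\ne a^\star}\Delta_a,\qquad \bar\Delta_a=(\Delta_a\vee\Delta\vee\epsilon)\wedge1 .$$
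The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The notation $\mathcal O$ hides only absolute constants.

## 3 The MDP-Sign Algorithm

Let $C_1\ge1$ be the absolute constant fixed in Appendix B, and set
$$\Lambda=80\,C_1BK_B,\qquad v_{H+1}=0,\qquad v_h=R_h^2+\gamma^2\Lambda\,v_{h+1}.$$
Unrolling the recursion gives
$$R_h^2\le v_h\le\Lambda^{H-h}\sum_{k\ge0}(k+1)^2\Lambda^{-k}\le2\Lambda^{H-h}. \tag{2}$$

**Routines.** A *routine with budget $n$* is attached to a state or a pair. It controls $n$ episodes from the moment they arrive there, and then returns a number. It waits between arrivals, so it never needs to restart the simulator. Unneeded visits are played arbitrarily, and different calls share no samples.

To run a routine *with doubling*, we give successive visits to calls with budgets $1,2,4,\dots$ and keep the output of the last completed call. After $N\ge1$ visits, that call has budget larger than $N/4$.

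**The $Q$-routine.** At a pair $(s,a)$ of step $h$, play $a$ on all $n$ visits. At each successor $s'$, run the $V$-routine defined below with doubling. Let $N_{s'}$ be the number of arrivals in $s'$, let $\hat V(s')$ be the resulting output, and let $\bar r$ be the average reward observed at $(s,a)$. Return
$$\hat Q=\bar r+\gamma\sum_{s'}\frac{N_{s'}}{n}\,\hat V(s').$$
The sum is omitted when $h=H$.

**A signed test.** At a state $s$ of step $h$, the procedure $\mathrm{Test}(u,w,g,\ell)$ compares $V_h(s)$ with a threshold $u$, up to a margin $w$. Its integer parameters satisfy $g\ge0$, $9^g\le K$ and $\ell\ge1$.

A *query* of action $a$ runs the $Q$-routine at $(s,a)$ with budget $\lceil16v_h/w^2\rceil$. The query is positive if the output exceeds $u$. A *check of level $k$* makes $2k+9$ queries of $a$. It returns $a$ if most of them are positive, and the failure symbol $\bot$ otherwise. Checking $\bot$ returns $\bot$.

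We use two ways of merging three candidates $Y_1,Y_2,Y_3$.

- A *plain merge* returns the first candidate different from $\bot$, or $\bot$ if there is none.
- A *signed merge* computes $\mu=(3-4\cdot\mathbb 1\{Y_2\ne\bot\})(3-4\cdot\mathbb 1\{Y_3\ne\bot\})$ and tosses a fair coin. On heads it returns $Y_1$ and records the factor $2\mu$. On tails it returns $\bot$ and records the factor $2(1-\mu)$.

Let $J=\lceil\log_3K\rceil-g$, so that $J\ge g$. The program $\mathsf A_0$ applies a check of level $0$ to a uniformly random action. For $1\le k\le J$, the program $\mathsf A_k$ merges three independent runs of $\mathsf A_{k-1}$ and applies a check of level $k$ to the result. The merge is signed if $k>J-g$ and plain otherwise.

A *trial* runs $\mathsf A_0,\dots,\mathsf A_J$ independently, and succeeds if one of them returns an action. The test makes $120\ell$ trials and answers "yes" if more than a tenth of them succeed.

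**The $V$-routine.** Let $G\ge0$ be the largest integer such that
$$3^G\le\max\big\{1,\ \min(\sqrt K,\ (\log B)/2400)\big\}.$$
Then $K3^{-G}=\mathcal O(K_B)$.

At a state of step $h$ with budget $n$, set $\eta=\sqrt{C_1K_Bv_h/n}$. If $\eta\ge R_h$, return $0$. Otherwise let $\lambda_\ell=(3/2)^\ell\eta$, let $M$ be the least integer with $\lambda_M\ge R_h$, and set $y_M=0$. For $\ell=M,\dots,1$, run
$$\mathrm{Test}\big(y_\ell+\lambda_\ell/2,\ \lambda_\ell/6,\ g_\ell,\ \ell\big),\qquad g_\ell=\max\{0,\,G-\lceil\ell/2\rceil\}.$$
Set $y_{\ell-1}=y_\ell+\lambda_\ell/3$ if the answer is "yes", and $y_{\ell-1}=y_\ell$ otherwise.

Let $W$ be the product of the factors recorded by these tests. Factors used inside deeper routines are not included. With $m=\min\{M,2G\}$, return
$$\hat V=y_m+W\,(y_0-y_m).$$

**The guarded routine.** This routine improves the tails of the $Q$-routine by combining medians at several scales, in the spirit of [19]. It is run at a pair of step $h$, with a budget $N$ and a target $\eta$.

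For each $i\ge0$ such that $t_i=2^i\eta<R_h$, make $k_i=\lfloor N2^{-i-1}/b_i\rfloor$ calls to the $Q$-routine with budget $b_i=\lceil16v_h/t_i^2\rceil$. Let $M_i$ be a median of their outputs, with $M_i=0$ if $k_i=0$. Starting from $0$, project successively onto the intervals $[M_i-t_i,M_i+t_i]$ in increasing order of $i$. Return the projection of the result onto $[0,R_h]$.

**Estimates at the root.** The procedure $\mathrm{Estimate}(a,\eta,\delta')$ selects the depth $j\in\{0,\dots,H-1\}$ that minimizes
$$n=\big\lceil10^4\,K^jv_{j+1}L_j/\eta^2\big\rceil,\qquad L_j=2B^j\log K+\log(4/\delta'). \tag{3}$$
It runs $n$ episodes that start with $a$ and use uniformly random actions at steps $2,\dots,j+1$. Each pair $x$ of step $j+1$ runs the guarded routine with target $\eta$ and with doubling, which yields an estimate $\hat Q_x$.

Let $\Pi_j$ be the set of deterministic policies for steps $2,\dots,j+1$, specified only on the states they reach. Then $|\Pi_j|\le K^{B+\dots+B^j}\le K^{2B^j}$ and $|\Pi_0|=1$. For an episode $t$, let $x^t$ be its pair at step $j+1$ and define
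$$\omega_h^{\pi,t}=K^{h-1}\,\mathbb 1\{a_i^t=\pi(s_i^t)\text{ for }2\le i\le h\}.$$
The procedure returns
$$\max_{\pi\in\Pi_j}\ \frac1n\sum_{t=1}^n\Big[\sum_{h=1}^j\gamma^{h-1}\omega_h^{\pi,t}r_h^t+\gamma^j\omega_{j+1}^{\pi,t}\hat Q_{x^t}\Big]. \tag{4}$$
This maximum is computed by backward induction on the observed tree.

**MDP-Sign.** The outer loop is successive elimination [18]. All first actions are initially active. In round $i=0,1,\dots$, let $\epsilon_i=2^{-i}$ and $\delta_i=\delta/(2K(i+1)^2)$, and proceed as follows.

1. Compute $\hat Q^i(a)=\mathrm{Estimate}(a,\epsilon_i/6,\delta_i)$ for each active action $a$.
2. Remove every $a$ such that $\hat Q^i(a)<\max_b\hat Q^i(b)-2\epsilon_i$.
3. If a single action remains or if $2\epsilon_i\le\epsilon$, stop and output a maximizer of $\hat Q^i$.

## 4 Analysis of MDP-Sign

### 4.1 Correctness

Consider a program with output $Y$ in a finite set, and let $W$ be the product of the factors it records. Its *weighted law* is the map $y\mapsto\mathbb E[W\mathbb 1\{Y=y\}]$. The signed test may well be wrong under its actual law. The first lemma, proved in Appendix A, shows that it is reliable under its weighted law.

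**Lemma 1.** *Assume that, for every $n$, the $Q$-routines of step $h$ with budget $n$ have mean squared error at most $v_h/n$. Then $\mathrm{Test}(u,w,g,\ell)$ has the following properties.*

1. *Its weighted law is a probability distribution.*
2. *This law gives mass at most $e^{-2\ell}$ to "no" if $V_h(s)\ge u+w$, and mass at most $e^{-2\ell}$ to "yes" if $V_h(s)\le u-w$.*
3. *It makes $\mathcal O(\ell K3^{-g})$ queries and at most $120\ell\,3^g$ signed merges, none if $g=0$.*

The next lemma, proved in Appendix B, is the core of the analysis. The factor $B$ in the second moment of $\hat V$ is the price of the weights, and the average over successors absorbs it.

**Lemma 2.** *At every step $h$ and for every budget $n\ge1$, the $V$-routine needs at most $n$ visits, and*
$$\mathbb E\big(\hat Q-Q_h(s,a)\big)^2\le\frac{v_h}{n}, \tag{5}$$
$$\big|\mathbb E\hat V-V_h(s)\big|\le2\sqrt{\frac{C_1K_Bv_h}{n}},\qquad \mathbb E\big(\hat V-V_h(s)\big)^2\le6B\,\frac{C_1K_Bv_h}{n}. \tag{6}$$

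Appendix C turns (5) into a confidence interval.

**Lemma 3.** *For $\eta\le1$, the output of $\mathrm{Estimate}(a,\eta,\delta')$ is within $6\eta$ of $Q_1(s_1,a)$ with probability at least $1-\delta'$.*

Let $\mathcal E$ be the event that every estimate $\hat Q^i(a)$ computed by MDP-Sign is within $\epsilon_i$ of $Q_1(s_1,a)$. Lemma 3 gives $\mathbb P(\mathcal E)\ge1-\sum_iK\delta_i\ge1-\delta$. On $\mathcal E$, the action $a^\star$ is never removed. The output is then either the only remaining action, or is within $2\epsilon_i\le\epsilon$ of optimal. Hence MDP-Sign is $(\epsilon,\delta)$-correct.

### 4.2 Sample Complexity

**Theorem 1.** *MDP-Sign is $(\epsilon,\delta)$-correct. On the event $\mathcal E$, every first action $a$ satisfies*
$$n^\tau(a)\le\frac{C}{\bar\Delta_a^2}\ \min_{0\le j<H}K^jv_{j+1}\Big[B^j\log K+\log\frac1\delta+\log\log\frac{16}{\bar\Delta_a}\Big].$$

*Proof.* Let $i$ be the first index such that $4\epsilon_i<\bar\Delta_a$, so that $\epsilon_i\ge\bar\Delta_a/8$. Suppose that round $i$ is reached and that $a$ is still active. If $\Delta_a>4\epsilon_i$, then $a$ is removed in this round. If $\Delta>4\epsilon_i$ or $\epsilon>4\epsilon_i$, the algorithm stops. So $a$ is not played after round $i$.

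For any fixed $j$, the cost of $a$ in a round $i'\le i$ is, by (3),
$$\mathcal O\big(4^{i'}K^jv_{j+1}[B^j\log K+\log(1/\delta)+\log(i+1)]\big).$$
Sum over $i'$ and use $i+1\le\log_2(16/\bar\Delta_a)$. ∎

Taking $j=0$ and $j=H-1$, and using (2), gives two explicit bounds.

**Corollary 1.** *Let $L_a'=\log(1/\delta)+\log\log(16/\bar\Delta_a)$. With probability at least $1-\delta$,*
$$\tau=\mathcal O\Big(\sum_a\frac{1}{\bar\Delta_a^2}\min\Big\{(CBK_B)^{H-1}\,[\log K+L_a'],\ \ K^{H-1}\,[B^{H-1}\log K+L_a']\Big\}\Big).$$

The second bound improves on (1) for all $B$ and $K$, apart from the $\log\log$ term. (The full form of the bound in [1] has a term logarithmic in the gap.) It divides the coefficient of $\log(1/\delta)$ by $B^{H-1}$ and the other term by at least $BH$.

The first bound is smaller than (1) by a factor of at least $\big(c\min\{\sqrt K,\log B\}\big)^{H-1}$. This gain is exponential in $H$ once $K$ and $B$ exceed absolute constants. When $\log B\ge\sqrt K$, the base of the exponential is $\mathcal O(B\sqrt K)$.

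**Scaling in $\epsilon$.** Fix $B$, $K$ and $\gamma<1$, and truncate an infinite-horizon problem at a horizon with $\gamma^H\asymp\epsilon$. The recursion for $v_h$ gives $v_1\le H(1-\gamma)^{-2}\max\{1,\gamma^2\Lambda\}^H$. Up to logarithms, Theorem 1 with $j=0$ then yields a sample complexity of order
$$\epsilon^{-\max\{2,\ \log(CBK_B)/\log(1/\gamma)\}}.$$
The exponent obtained in [1] is $2+\log(BK)/\log(1/\gamma)$, which the choice $j=H-1$ also guarantees.

### 4.3 Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\gamma=1$ and $\delta\le1/50$, and let $\Gamma_2,\dots,\Gamma_K$ satisfy $\epsilon<\Gamma_a\le c^H/\log^2(eB)$. For every $(\epsilon,\delta)$-correct planner, there is an MDP in which action $1$ is optimal, $\Delta_a\ge\Gamma_a$ for all $a\ge2$, and*
$$\mathbb P\Big(\tau\ge\frac{c^H\,\Psi}{\log^6(BK)}\sum_{a\ge2}\frac1{\Gamma_a^2}\Big)\ge\frac12 .$$

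The proof is in Appendix D. Every MDP with such gaps satisfies $\sum_a\bar\Delta_a^{-2}\le2\sum_{a\ge2}\Gamma_a^{-2}$. By Theorem 1 and (2), MDP-Sign therefore matches this bound up to $e^{\mathcal O(H)}$ and logarithmic factors. In particular, for fixed $\delta$, the worst-case cost grows with the horizon at the rate $\Theta(BK_B)$ per step.

## 5 Conclusion

For planning from trajectories, the optimal base of the exponential is $\Theta(B\max\{\sqrt K,K/\log B\})$, rather than the branching factor $BK$ of the tree.

The result has three limits. Our constants are very large, so the improved base is a theoretical statement and we make no claim of practical speed. Our bounds involve only the gaps of the first actions, whereas [1] also bounds the visits to deeper pairs in terms of their own gaps. Finally, the lower bound covers small gaps without discounting, and the constant in the base remains open, even for $B=K=2$.

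## References

[1] A. Jonsson, E. Kaufmann, P. Ménard, O. Darwiche Domingues, E. Leurent, M. Valko. Planning in Markov decision processes with gap-dependent sample complexity. *NeurIPS*, 2020. arXiv:2006.05879.

[2] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

[3] J.-B. Grill, M. Valko, R. Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. *NeurIPS*, 2016.

[4] M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.

[5] A. Wagenmaker, M. Simchowitz, K. Jamieson. Beyond no regret: Instance-dependent PAC reinforcement learning. *COLT*, 2022.

[6] A. Tirinzoni, A. Al-Marjani, E. Kaufmann. Optimistic PAC reinforcement learning: the instance-dependent view. *ALT*, 2023.

[7] A. Al-Marjani, A. Tirinzoni, E. Kaufmann. Towards instance-optimality in online PAC reinforcement learning. arXiv:2311.05638, 2023.

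[8] A. Shah, R. Anandanarayanan, S. Moharir, S. Kalyanakrishnan. On-line learning in tree MDPs by treating policies as bandit arms. *AAMAS*, 2026.

[9] T. Dam. Second-order smooth planning with optimal-transport Bellman smoothing. arXiv:2609.06484, 2026.

[10] P. Høyer, M. Mosca, R. de Wolf. Quantum search on bounded-error inputs. *ICALP*, 2003.

[11] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics* 305, 2002.

[12] H. Pashayan, J. Wallman, S. Bartlett. Estimating outcome probabilities of quantum circuits using quasiprobabilities. *Physical Review Letters*, 2015.

[13] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

[14] A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

[15] X. Huang, E. Viola. Approximate degree, weight, and indistinguishability. *ACM Transactions on Computation Theory*, 2022.

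[16] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[17] D. Lanzenberger, U. Maurer. Coupling of random systems. *TCC*, 2020.

[18] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[19] L. Devroye, M. Lerasle, G. Lugosi, R. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 2016.

## A Proof of Lemma 1

We start with two observations.

**Independence.** We may give each call of a routine its own independent supply of coins and simulator outcomes. This does not change the law of the process, because every visit produces fresh samples. The output of a call is then defined whether or not the call is completed. It is independent of the times at which its visits arrive.

**Composition.** Suppose that a program makes a bounded number of calls to subprograms, uses only their outputs to decide what to do, and multiplies their weights. For a fixed sequence of outputs $y_1,y_2,\dots$, independence gives
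$$\mathbb E\big[W\mathbb 1\{Y_i=y_i\text{ for all }i\}\big]=\prod_i\mathbb E\big[W_i\mathbb 1\{Y_i=y_i\}\big].$$
If the weighted laws of the subprograms are probability distributions, we can therefore compute the weighted law of the program by treating each call as an independent draw from its weighted law.

**Step 1: the weighted laws are probability distributions.** The factor of a signed merge has conditional mean $\mu+(1-\mu)=1$, so every weighted law has total mass one. Let $q_k$ be the weighted law of $\mathsf A_k$, and let $p_k=\sum_{a\ne\bot}q_k(a)$. Let $\rho_k(a)\in[0,1]$ be the probability that $a$ passes a check of level $k$. Then $q_0(a)=\rho_0(a)/K$ and
$$q_k(a)=\rho_k(a)\,\phi_k(p_{k-1})\,q_{k-1}(a),\qquad \phi_k(p)=\begin{cases}1+(1-p)+(1-p)^2&\text{(plain)},\\(3-4p)^2&\text{(signed)}.\end{cases} \tag{7}$$
For the signed case, averaging over the coin gives $\mathbb E[W_1W_2W_3\,\mu\,\mathbb 1\{Y_1=a\}]$, which factorizes over the three runs.

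The quantity $1-p\phi_k(p)$ equals $(1-p)^3$ in the plain case and $(1-p)(1-4p)^2$ in the signed case. Both are nonnegative on $[0,1]$. By induction, each $q_k$ is a probability distribution and $p_k\le\max_a\rho_k(a)$. The first claim follows by composition.

**Step 2: the success probability of a trial.** If $|Q_h(s,a)-u|\ge w$, Chebyshev's inequality shows that a query of $a$ errs with probability at most $1/16$. A check of level $k$ then errs with probability at most $e_k=2^{2k+9}\,16^{-(2k+9)/2}=2^{-2k-9}$. Note that $\sum_{k\ge0}e_k=1/384$.

If $V_h(s)\le u-w$, then $p_k\le e_k$ for all $k$. A trial thus succeeds with weighted probability at most $1/384$.

Now let $Q_h(s,a)\ge u+w$ for some $a$, and suppose that $\sum_{k\le J}p_k<1/4$. We have $\phi_k(p)\ge3(1-8p/3)$ for a plain merge and $\phi_k(p)\ge9(1-8p/3)$ for a signed merge. Since $3^{J+g}\ge K$, equation (7) gives
$$p_J\ge q_J(a)\ge\frac{3^{J+g}}{K}\Big(1-\frac83\sum_kp_k-\sum_ke_k\Big)\ge\frac13-\frac1{384}>\frac14 ,$$
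a contradiction. So $\sum_kp_k\ge1/4$, and a trial succeeds with weighted probability at least $1-e^{-1/4}>1/5$.

In both cases, the success probability is on the correct side of $1/10$ by more than $0.097$. Hoeffding's inequality for $120\ell$ trials gives the second claim.

**Step 3: counting.** The program $\mathsf A_k$ makes at most $\sum_{i\le k}3^{k-i}(2i+9)\le15\cdot3^k$ queries. A trial therefore makes $\mathcal O(3^J)=\mathcal O(K3^{-g})$ queries. It makes $\sum_{i=1}^g(3^i-1)/2\le3^g$ signed merges. ∎

## B Proof of Lemma 2

Inequality (5) holds at step $H$, where $v_H=1$. We proceed by backward induction.

### B.1 From (5) to (6) at step $h$

Write $V=V_h(s)$. In terms of $\eta$, we must show that the bias is at most $2\eta$ and the mean squared error is at most $6B\eta^2$. This is immediate if $\eta\ge R_h$, so assume that $\eta<R_h$.

**Budget.** We have $\lambda_\ell\le\frac32R_h$ and $v_h\ge R_h^2$, so a query at stage $\ell$ uses $\mathcal O(v_h/\lambda_\ell^2)$ visits. Also $3^{-g_\ell}\le3^{-G+(\ell+1)/2}$. By Lemma 1, the total number of visits is
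$$\mathcal O\Big(\frac{K3^{-G}v_h}{\eta^2}\sum_{\ell\ge1}\ell\Big(\frac{4\sqrt3}{9}\Big)^\ell\Big)=\mathcal O\Big(\frac{K_Bv_h}{\eta^2}\Big)=\mathcal O\Big(\frac n{C_1}\Big).$$
The hidden constant does not depend on $C_1$. We fix $C_1$ so that this total is at most $n$.

**Bias.** The intervals $I_\ell=[y_\ell,y_\ell+\lambda_\ell]$ are nested, and $V\in I_M$. The event $\{V\in I_\ell\setminus I_{\ell-1}\}$ requires one of the two wrong answers described in Lemma 1. By composition, its weighted probability is at most $e^{-2\ell}$. On this event $|y_0-V|\le\lambda_\ell$, while $|y_0-V|\le\eta$ if $V\in I_0$. Hence
$$\big|\mathbb E[Wy_0]-V\big|\le\eta+\sum_{\ell\ge1}e^{-2\ell}\lambda_\ell\le2\eta .$$
The stages $\ell>m$ determine $y_m$ and contain no signed merge. Thus $\mathbb E[W\mid y_m]=1$, and $\mathbb E\hat V=\mathbb E[Wy_0]$.

**Second moment.** We claim that
$$\max\{1,|W|\}\,\lambda_m\le\sqrt B\,\eta . \tag{8}$$
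If $G=0$, then $W=1$ and $m=0$, so (8) holds. Otherwise $3^G\le(\log B)/2400$. The number of signed merges is at most $\sum_\ell120\ell\,3^{G-\ell/2}\le400\cdot3^G$. Since $\mu\in\{9,-3,1\}$, each factor has absolute value at most $18$. The left side of (8) is therefore at most
$$18^{400\cdot3^G}(9/4)^G\,\eta\le e^{1200\cdot3^G}\eta\le\sqrt B\,\eta .$$

For the stages $\ell>m$, the weighted law and the actual law coincide. Hence
$$\mathbb E(y_m-V)^2\le\lambda_m^2+\sum_{\ell\ge1}e^{-2\ell}\lambda_\ell^2\le2B\eta^2 .$$
Moreover $|W(y_0-y_m)|\le\sqrt B\,\eta$ by (8). It follows that $\mathbb E(\hat V-V)^2\le(1+\sqrt2)^2B\eta^2\le6B\eta^2$.

### B.2 From (6) at step $h+1$ to (5) at step $h$

Let $(r_t,s'_t)_{t\le n}$ be the outcomes observed at $(s,a)$. Write $\hat Q-Q_h(s,a)=E_1+\gamma E_2$, where
$$E_1=\frac1n\sum_t\big(r_t+\gamma V_{h+1}(s_t')\big)-Q_h(s,a),\qquad E_2=\sum_{s'}\frac{N_{s'}}n\big(\hat V(s')-V_{h+1}(s')\big).$$
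The term $E_1$ is a centered average of independent variables with range $R_h$, so $\mathbb EE_1^2\le R_h^2/(4n)$.

Given the outcomes, the estimates $\hat V(s')$ are independent and have budgets larger than $N_{s'}/4$. Put $\sigma^2=C_1K_Bv_{h+1}$. At most $B$ counts are nonzero, so (6) and the Cauchy–Schwarz inequality bound the absolute conditional mean of $E_2$ by
$$\sum_{s':N_{s'}>0}\frac{N_{s'}}n\,\frac{4\sigma}{\sqrt{N_{s'}}}\le4\sigma\sqrt{\frac Bn}.$$
The conditional variance of $E_2$ is at most
$$\sum_{s':N_{s'}>0}\frac{N_{s'}^2}{n^2}\,\frac{24B\sigma^2}{N_{s'}}=\frac{24B\sigma^2}{n}.$$
So $\mathbb EE_2^2\le40B\sigma^2/n$, and
$$\mathbb E(E_1+\gamma E_2)^2\le\frac{R_h^2+80\gamma^2B\sigma^2}{n}=\frac{v_h}n. \qquad∎$$

## C Proof of Lemma 3

We first analyze the guarded routine.

**Lemma 4.** *At a pair of step $h$ with value $Q$, the output $\tilde Q$ of the guarded routine satisfies*
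$$\mathbb E\exp\Big(\frac{N\eta}{1020\,v_h}\big(|\tilde Q-Q|-2\eta\big)_+\Big)\le2 .$$

*Proof.* Let $\theta=N\eta/(34v_h)$. Since $t_i^2<v_h$, we have $b_i\le17v_h/t_i^2$, and hence $k_i\ge\theta t_i-1$. By (5), each call at scale $i$ errs by more than $t_i$ with probability at most $1/16$. Therefore
$$\mathbb P(|M_i-Q|>t_i)\le2^{k_i}16^{-k_i/2}\le2\cdot2^{-\theta t_i}.$$
Projecting onto an interval that contains $Q$ cannot increase the error. So if all the intervals of index at least $i$ contain $Q$, then $|\tilde Q-Q|\le2t_i$. This bound also holds when $t_i\ge R_h$, by the last projection.

Let $Z=\theta(|\tilde Q-Q|-2\eta)_+$ and $z\ge4$. Take the largest $i\ge0$ such that $2t_i\le2\eta+z/\theta$. Then $\theta t_i>z/4$, and
$$\mathbb P(Z>z)\le2\sum_{k\ge0}2^{-2^kz/4}\le4\cdot2^{-z/4}.$$
This bound is trivial for $0\le z<4$. Integrating it gives $\mathbb Ee^{Z/30}\le2$. ∎

We now prove Lemma 3. Fix $\pi\in\Pi_j$ and write $R=R_{j+1}$ and $v=v_{j+1}$.

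**Step 1: exact terminal values.** Let $X_t$ be the bracket in (4), with $\hat Q_{x^t}$ replaced by $Q_{j+1}(x^t)$. The $X_t$ are i.i.d. Their mean is the value of playing $a$, then $\pi$, and then optimally. The maximum of this mean over $\pi$ is $Q_1(s_1,a)$.

Since $\mathbb E(\omega_h^{\pi,t})^2=K^{h-1}$ and $K\ge2$, geometric summation gives $\mathbb EX_t^2\le16R^2K^j$ and $0\le X_t\le2RK^j$. We apply Bernstein's inequality, using (3), $v\ge R^2\ge1$ and $\eta\le1$. With probability at least $1-3e^{-L_j}$,
$$\Big|\frac1n\sum_tX_t-\mathbb EX_1\Big|\le\eta\qquad\text{and}\qquad\frac1n\sum_t\omega_{j+1}^{\pi,t}\le2 .$$

**Step 2: estimated terminal values.** Condition on all episodes up to the choice of the action at step $j+1$. Let $N_x$ be the number of visits to the pair $x$. By Lemma 4 and doubling, the variables
$$Z_x=\frac{N_x\eta}{4080\,v}\big(|\hat Q_x-Q_{j+1}(x)|-2\eta\big)_+$$
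are independent and satisfy $\mathbb Ee^{Z_x}\le2$. At most $B^j$ visited pairs are consistent with $\pi$. By Markov's inequality, the sum of their $Z_x$ is at most $B^j\log2+L_j\le2L_j$ with probability at least $1-e^{-L_j}$.

On these events, replacing the exact values by their estimates changes the average by at most
$$\frac{K^j}n\sum_{x\text{ consistent with }\pi}N_x\big|\hat Q_x-Q_{j+1}(x)\big|\le4\eta+\frac{8160\,K^jvL_j}{n\eta}\le5\eta .$$
Since $4|\Pi_j|e^{-L_j}\le\delta'$, a union bound over $\pi$ concludes the proof. ∎

## D Proof of Theorem 2

We construct two priors on subtrees whose values differ but whose trajectories are hard to tell apart. Each additional step multiplies the number of visits needed by $\Omega(BK_B)$, and divides the difference in value by at most $10$.

Let $d=\lceil4\log_2B\rceil$. Until Section D.3, we assume that $B\ge B_0$ for a sufficiently large absolute constant $B_0$. In the subtrees considered, transitions are uniform over $B$ successors. Rewards are zero before step $H$ and Bernoulli at step $H$, and a prior specifies their means. A pair at step $H-i$ has *height* $i$.

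For two priors $P_0,P_1$ on a subtree, let $\mathrm{Adv}_T(P_0,P_1)$ be the largest total variation distance between the two laws of the transcript, over all strategies that visit the subtree $T$ times. We call $b$ the *type* of a subtree drawn from $P_b$.

### D.1 Two tools

The first tool is a form of the coupling theorem of [17]. We include a proof.

**Lemma 5.** *Let $\mathrm{Adv}_T(P_0,P_1)\le\beta$, with $0<\beta<1$. The responses of a subtree drawn from $P_b$ can be simulated exactly by a device that first raises a flag with probability $\beta$, and that reads $b$ only if the flag is raised or a $(T+1)$-st visit occurs.*

*Proof.* A transcript $z$ is a sequence of actions $a$ and observations $o$. Let $P_b(z)$ be the probability of its observations when its actions are played. Then $P_b(\emptyset)=1$ and $\sum_oP_b(zao)=P_b(z)$ for every $a$. Conversely, any nonnegative function with these two properties defines a way of responding.

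Set $f(z)=\min_bP_b(z)$ on complete transcripts of $T$ visits, and $f(z)=\min_a\sum_of(zao)$ on shorter ones. Backward induction gives $f\le\min_bP_b$. It also shows that $f(\emptyset)$ is the smallest overlap of the two transcript laws over all strategies, so $f(\emptyset)\ge1-\beta$.

Define a responder $F$ that answers $o$ after $za$ with probability proportional to $f(zao)$, and arbitrarily if these numbers all vanish. Since $f(z)\le\sum_of(zao)$, forward induction gives $f(\emptyset)F(z)\le f(z)$. Thus $P_b'=(P_b-(1-\beta)F)/\beta$ is also a responder.

For the first $T$ visits, the device uses $P'_b$ if the flag is raised and $F$ otherwise. Afterwards it uses the conditional law of $P_b$ given the transcript. ∎

The second tool is a variant of the construction in [16].

**Lemma 6.** *For every integer $D\ge1$, there are distributions $\nu_0^D,\nu_1^D$ on $\{0,\dots,\max(2,D^2)\}$ with the same moments up to order $D$, such that $\nu_0^D(0)\ge1/8$ and $\nu_1^D(0)=0$.*

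*Proof.* On the $D+2$ points of $S=\{0,2\}\cup\{1,4,\dots,D^2\}$, define $\psi(w)=1/\prod_{u\in S\setminus\{w\}}(u-w)$. By Lagrange interpolation, $\sum_w\psi(w)w^i=0$ for $0\le i\le D$. Let $\nu_0^D$ and $\nu_1^D$ be the positive and negative parts of $\psi$, divided by their common mass.

We have $\psi(0)=1/(2\,D!^2)$ and $\psi(2)>0$. For $1\le i\le D$,
$$|\psi(i^2)|=\frac{2}{|i^2-2|\,(D-i)!\,(D+i)!}\le\frac{4\,\psi(0)}{|i^2-2|}.$$
Since $\sum_{i\ge1}|i^2-2|^{-1}\le2$, the negative part has mass at most $8\psi(0)$. ∎

### D.2 Hard priors

Priors $(P_0,P_1)$ on the subtree of a *pair* are **$(\alpha,T,\beta)$-hard** if:

- there are $\theta_0,\theta_1\in[0,1]$ with $\theta_1-\theta_0=\alpha>0$ such that the value under $P_b$ is always within $\alpha/100$ of $\theta_b$;
- $\mathrm{Adv}_T(P_0,P_1)\le\beta$.

Priors $(S_0,S_1)$ on the subtree of a *state* are **$(\alpha,T)$-separated** if:

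- the mean value under $S_1$ exceeds the mean value under $S_0$ by $\alpha>0$, and all values lie in an interval of length $11\alpha$;
- $\mathrm{Adv}_T(S_0,S_1)\le B^{-3}/4$.

We will use twice the following consequence of the Chernoff bound. For $T\ge24\log B$,
$$\mathbb P\big(\text{some successor occurs more than }T\text{ times in }\lfloor BT/2\rfloor\text{ transitions}\big)\le Be^{-T/6}\le B^{-3}. \tag{9}$$

**Lemma 7 (transition step).** *From $(\alpha,T)$-separated priors with $T\ge24\log B$, one obtains $(\alpha,\lfloor BT/2\rfloor,B^{-2})$-hard priors for the parent pair.*

*Proof.* Draw the $B$ successors independently from $S_b$. Fix a sequence of transitions in which no successor occurs more than $T$ times. Changing the types of the successors one at a time shows that the advantage is then at most $B\cdot B^{-3}/4$. By (9), the other sequences add at most $B^{-3}$.

Let $\theta_b$ be the mean value under $S_b$. By Hoeffding's inequality, the average of the $B$ values is within $\alpha/100$ of $\theta_b$, except with probability $2e^{-2B/1100^2}$. Define $P_b$ by conditioning on this event. The advantage is at most $B^{-2}/4+B^{-3}+4e^{-2B/1100^2}\le B^{-2}$. ∎

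Call $K$ *large* if $K\ge22d^2$, and *small* otherwise. We have $K_B=\mathcal O(K/d)$ when $K$ is large, and $K_B=\mathcal O(\sqrt K)=\mathcal O(d)$ when $K$ is small.

**Lemma 8 (decision step).** *Let $(P_0,P_1)$ be $(\alpha,T,\beta)$-hard, with $\beta\le1/(120d)$ if $K$ is large and $\beta\le B^{-2}$ if $K$ is small. Then there are $(\alpha',T')$-separated priors for the parent state, with $\alpha'\ge\alpha/10$ and $T'\ge\max\{1,cK_B\}\,T$.*

*Proof.* Set $(D,k)=(d,\lfloor K/(22d)\rfloor)$ if $K$ is large, and $(D,k)=(\lfloor\sqrt K\rfloor,\lfloor\sqrt K\rfloor-1)$ if $K$ is small. Let $T'=(k+1)T$, which has the required size.

To sample from $S_b$, draw $w\sim\nu_b^D$, noting that $w\le K$. Give type $1$ to a uniformly random set of $w$ actions and type $0$ to the others. Then draw their subtrees independently.

*Values.* The value of the state is within $\alpha/100$ of $\theta_0$ if $w=0$, and within $\alpha/100$ of $\theta_1$ otherwise. So $\alpha'\ge\alpha/8-\alpha/50\ge\alpha/10$, and all values lie in an interval of length $1.02\alpha\le11\alpha'$.

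*Reduction to reading types.* Simulate each of the $K$ subtrees by Lemma 5. The number $Z$ of raised flags has law $\mathrm{Bin}(K,\beta)$ and is independent of the types. During $T'$ visits, at most $k$ actions are played more than $T$ times. So the simulation reads at most $m=\min\{K,Z+k\}$ types.

The types are exchangeable. Conditionally on all other randomness, reading $m$ distinct types adaptively therefore gives a sequence with the same law as reading the first $m$. Let $\zeta(m)$ be the total variation distance between the laws of the first $m$ types under $b=0$ and $b=1$. We have shown that $\mathrm{Adv}_{T'}(S_0,S_1)\le\mathbb E\zeta(m)$.

*Bounding $\zeta$.* The number $Y$ of ones among the first $m$ types is a sufficient statistic, and
$$\mathbb P(Y=y)=\sum_{i=y}^m(-1)^{i-y}\binom iy\,\mathbb E\binom Yi,\qquad \mathbb E\Big[\binom Yi\,\Big|\,w\Big]=\binom wi\frac{\binom mi}{\binom Ki}\le\binom wi\Big(\frac mK\Big)^i .$$
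By Lemma 6, the terms with $i\le D$ do not depend on $b$. Hence $\zeta(m)=0$ for $m\le D$. For $D\ge2$ and $i>D$ we have $\binom wi\le(eD)^i$, and so
$$\zeta(m)\le\sum_{i>D}\big(2eDm/K\big)^i .$$

If $K$ is small, then $m\le D$ unless $Z\ge2$. The advantage is thus at most $K^2\beta^2\le(22d^2)^2B^{-4}\le B^{-3}/4$.

If $K$ is large, then $k\ge d$ and $\mathbb P(Z>k)\le(eK\beta/(k+1))^{k+1}\le2^{-d}$. When $Z\le k$, we have $2edm/K\le2e/11<1/2$, so $\zeta(m)\le2^{-d}$. The advantage is thus at most $2\cdot2^{-d}\le B^{-3}/4$. ∎

**Lemma 9.** *Let $1\le i\le H-1$ and $0<\Gamma\le10^{-H}/(5d^2)$. There are $(\alpha,T,B^{-2})$-hard priors of height $i$ such that*
$$\alpha\ge3\Gamma,\qquad T\ge24\log B,\qquad T\ge\frac{(cBK_B)^i}{\Gamma^2d^4}.$$

*Proof.* Let $\lambda=3\cdot10^i\,\Gamma$ and $T_0=\lfloor1/(44\lambda^2d^3)\rfloor$. Then $\lambda\le1/(15d^2)$ and $T_0\ge5d\ge24\log B$. We first build priors of height one.

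*Large $K$.* At height zero, take Bernoulli rewards with mean $1/2+b\lambda$. By Pinsker's inequality, $\mathrm{Adv}_{T_0}\le\lambda\sqrt{2T_0}\le1/(120d)$. Apply Lemma 8 and then Lemma 7.

*Small $K$.* At a state of step $H$, give the first action the mean $1/2+\lambda(1-w)$, where $w\sim\nu_{1-b}^d$. Give the other actions the mean $1/2$. The value of the state is $1/2+\lambda\mathbb 1\{w=0\}$, so the mean values differ by at least $\lambda/8$.

Only the first action is informative. Encode $T_0$ of its rewards as signs $\xi_t$, and put $u=2\lambda(1-w)$, so that $|u|\le2\lambda d^2$. Their density with respect to the uniform law is $f_b=\mathbb E_b\prod_t(1+u\xi_t)$. Parseval's identity and Lemma 6 give
$$\|f_0-f_1\|_2^2=\sum_{l>d}\binom{T_0}{l}\big(\mathbb E_0u^l-\mathbb E_1u^l\big)^2\le4\sum_{l>d}\big(4eT_0\lambda^2d^3\big)^l\le\frac43\,4^{-d}.$$
So $\mathrm{Adv}_{T_0}\le2^{-d}\le B^{-3}/4$, and these priors are separated. Apply Lemma 7.

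In both cases we obtain $(\alpha,T,B^{-2})$-hard priors of height one, with $\alpha\ge\lambda/10$ and $T\ge\max\{1,cBK_B/d\}\,T_0$. Since $B^{-2}\le1/(120d)$, we may apply Lemmas 8 and 7 another $i-1$ times. This gives $\alpha\ge10^{-i}\lambda=3\Gamma$ and $T\ge\max\{1,(cBK_B)^i/d\}\,T_0$. Substituting the value of $T_0$ concludes the proof. ∎

### D.3 Two lower bounds on the stopping time

Suppose that counts $n_x$ satisfy $\sum_xn_x\le\tau$ and $\mathbb P(n_x\le t_x)\le1/4$ for each $x$. Markov's inequality applied to $\sum_xt_x\mathbb 1\{n_x\le t_x\}$ gives
$$\mathbb P\Big(\tau\ge\frac12\sum_xt_x\Big)\ge\frac12 . \tag{10}$$
If (10) holds under a prior, it holds for some MDP in its support.

**First bound.** This bound holds for all $B$ and $H$. Take deterministic transitions and Bernoulli rewards at step $H$ only. Leaves below action $1$ have mean $1/2$, and leaves below $a\ge2$ have mean $1/2-\Gamma_a$.

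Fix a leaf $x$ below $a\ge2$, and let $n_x$ be its number of visits. If we raise its mean to $1/2+\Gamma_a$, action $1$ is no longer $\epsilon$-optimal. For $\Gamma_a\le1/4$, the likelihood ratio of one sample has second moment at most $e^{22\Gamma_a^2}$ under this alternative. The event $\{\hat a=1,\ n_x\le t\}$ involves at most $t$ samples of $x$. By the Cauchy–Schwarz inequality, in the original MDP,
$$\mathbb P(n_x\le t)\le\delta+\sqrt{\delta\,e^{22\Gamma_a^2t}} .$$
For $t=\log(1/(25\delta))/(22\Gamma_a^2)$, the right side is at most $1/4$. Since $\delta\le1/50$, we have $\log(1/(25\delta))\ge L/6$. By (10), with probability at least $1/2$,
$$\tau\ge c\,K^{H-1}L\sum_{a\ge2}\Gamma_a^{-2}. \tag{11}$$

**Second bound.** Assume that $B\ge B_0$ and $H\ge2$. Let $j$ be the largest integer in $\{0,\dots,H-2\}$ such that $j=0$ or $K^{2B^j}\delta\le1/50$. Then $|\Pi_j|\,\delta\le1/50$.

*The prior.* Action $1$ gives reward $1$ and nothing afterwards. For $a\ge2$, take the priors of Lemma 9 with $i=H-1-j$ and $\Gamma=\Gamma_a$. Their parameters $\alpha,T,\theta_0,\theta_1$ depend on $a$.

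Below $a$, use uniform transitions and call the pairs of step $j+1$ the *bottom pairs*. Draw their subtrees independently with type $0$. Set the first reward of $a$ to the constant $1-(\theta_0+\theta_1)/2$, and all other rewards before step $H$ to zero. Then $Q_1(s_1,a)\le1-0.49\alpha\le1-\Gamma_a$.

*Policies that the planner misses.* Fix $a\ge2$ and simulate its bottom pairs by Lemma 5, with $\beta=B^{-2}$. Say that $\pi\in\Pi_j$ is *missed* if each bottom pair that it can reach is unflagged and visited at most $T$ times.

On this event the types of those pairs are never read. So the probability of $\{\hat a=1,\ \pi\text{ is missed}\}$ does not change if they are all switched to type $1$. After the switch, $Q_1(s_1,a)\ge1+0.49\alpha>1+\epsilon$, and correctness bounds this probability by $\delta$. A union bound gives
$$\mathbb P(\text{some }\pi\text{ is missed})\le\delta+|\Pi_j|\,\delta\le1/25 . \tag{12}$$

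*A short run misses some policy.* A pair of step $j+1-l$ has *level* $l$. Let $U_0=T$ and $U_l=\lfloor B\lfloor K/2\rfloor U_{l-1}/2\rfloor$, so that $U_l\ge BKU_{l-1}/12$. Draw in advance the sequence of transitions at each pair of positive level, and define *safe* nodes as follows.

- A bottom pair is safe if it is unflagged.
- A state is safe if at least $\lfloor K/2\rfloor$ of its pairs are safe.
- A pair of level $l\ge1$ is safe if all its successors are safe and none occurs more than $\lfloor K/2\rfloor U_{l-1}$ times in its first $U_l$ transitions.

Each pair is unsafe with probability at most $\beta$, by induction on the level. Indeed, disjoint subtrees are independent, so a state is unsafe with probability at most $2^K\beta^{K/2+1}\le4\beta^2$. By (9), its parent pair is then unsafe with probability at most $4B\beta^2+B^{-3}\le\beta$.

Suppose that a safe pair of level $l\ge1$ is visited at most $U_l$ times. Each of its successors is then visited at most $\lfloor K/2\rfloor U_{l-1}$ times, and so has a safe pair visited at most $U_{l-1}$ times. If $(s_1,a)$ is safe and $n^\tau(a)\le U_j$, selecting such pairs level by level produces a missed policy. With (12), this gives
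$$\mathbb P\big(n^\tau(a)\le U_j\big)\le B^{-2}+1/25\le1/4 .$$
By (10) and Lemma 9, some MDP in the support of the prior satisfies, with probability at least $1/2$,
$$\tau\ge\frac{c^HA}{d^4}\sum_{a\ge2}\Gamma_a^{-2},\qquad A=(BK)^j(BK_B)^{H-1-j}. \tag{13}$$

### D.4 Comparison with $\Psi$

If $H=1$ or $B<B_0$, then $\Psi\le K^{H-1}(B^{H-1}+L)\le2B_0^HK^{H-1}L$, and (11) proves the theorem.

Otherwise, evaluate the minimum that defines $\Psi$ at the index $j+1$. Since $K/K_B\le\log(eB)$, there are two cases.

- If $j=H-2$, then $\Psi\le A\log(eB)+K^{H-1}L$.
- If $j<H-2$, the maximality of $j$ gives $L\le2B^{j+1}\log K+\log50$. Hence $\Psi\le(K/K_B)\,A\,(1+L/B^{j+1})\le CA\log^2(BK)$.

In both cases, the larger of the bounds (11) and (13) is at least $c^H\Psi\log^{-6}(BK)\sum_{a\ge2}\Gamma_a^{-2}$. For $c$ small enough, the assumption $\Gamma_a\le c^H/\log^2(eB)$ implies the conditions on $\Gamma_a$ used above. ∎
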